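# The Exact Boundary between Accuracy and Stability to Random Perturbations in Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastounis et al. constructed well-separated classification tasks on which one accurate network is destabilised by typical small perturbations at half of the data, while another network of the same architecture is stable. We determine how much instability of this kind can be forced on all networks at once. For any sufficiently small noise radius, there are well-separated tasks in dimension $n$, solved exactly by a network of polynomial size, on which the clean and noisy accuracies of every ReLU or logistic network with up to $2^{n/5}$ parameters sum to at most $1+(\pi^{3/2}/(4G)+o(1))/\sqrt n$, where $G$ is Catalan's constant. Random noise therefore reverses almost every decision of every accurate network. Both the rate and the constant are optimal. If one task must work for an interval of radii $[r/\Lambda,r]$, $\Lambda\ge2$, the optimal bound tends to $4/3$.

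## Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B_n(r,y)$ for the closed ball of radius $r$ about $y$. The equidistribution in $\mathbb B_n(r,0)$ is $\nu_r$. Further, $\nu=\nu_1$, its $k$-fold convolution is $\nu^k$, and $\nu^0=\delta_0$ is the unit mass at the origin. The total variation norm of a signed measure is $\|\cdot\|_1$, and measures are identified with their densities when these exist. We put $\mathrm{sign}(s)=1$ for $s\ge0$ and $\mathrm{sign}(s)=0$ otherwise. For a $\{0,1\}$-valued quantity $h$, let $\bar h=2h-1$. The centred normal density of variance $s$ is $\varphi_s$. Finally, $V=\{-3/4,3/4\}^n$ and $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$. The letter $C$ denotes absolute constants.

## 1 Introduction

Adversarial perturbations [1] usually have to be searched for, and random perturbations of the same size are often harmless [2,3]. Bastounis et al. [4] showed that this can fail. They gave separated distributions and a perfectly accurate network with $2n$ hidden neurons whose output, on about half of the data, is changed by an arbitrarily small random perturbation with probability $1-2^{-n}$. A change of biases, however, makes their network stable. This leaves open whether such *typical* instability can be unavoidable, and how much of the data it can affect. Sigmoidal activations were also left open in [4].

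The closest results on unavoidable instability concern chosen perturbations. They cover fixed ReLU architectures [5], arbitrary classifiers on overlapping classes [6], and models of subexponential size on separated classes [7,8]. The formal constructions of Nakkiran [7] admit simple classifiers that withstand random noise. The data in the main lower bound of Li et al. [8] are linearly separable, so a half-space keeps an accuracy of at least $1/2$ under symmetric noise.

Here we construct tasks on which noise takes every accurate network of subexponential size down to an accuracy near zero, and we find the exact limit of this effect. Two ingredients are borrowed. Defeating small models by counting over exponentially many separated locations follows [7,8], and labelling concentric spheres differently goes back at least to [9]. The new ingredients are a reduction of the problem, in both directions, to inverting the measure $\delta_0+\nu$, and the asymptotics of that inversion.

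Section 2 defines the extremal problem, Section 3 states and discusses its solution, and Section 4 concludes. All proofs are in the Appendix.

## 2 Preliminaries, assumptions, and problem settings

As in [4], $\mathcal{NN}_{\mathbf N,L}$ is the class of fully connected networks with $n$ inputs, hidden layers of widths $N_1,\dots,N_{L-1}$, and one output neuron with activation $\mathrm{sign}$. The hidden activation is either ReLU or the logistic function $1/(1+e^{-s})$. Weights are unrestricted. Let $\mathcal H_W$ be the union of all these classes with at most $W$ weights and biases. Each class is closed under the shifts $h\mapsto h(\cdot+b)$, which change only the first-layer biases.

An architecture with $W$ parameters has VC dimension $O(W^2)$ for ReLU [10] and $O(W^4)$ for the logistic function [11]. At most $2^{W+1}$ architectures make up $\mathcal H_W$. By Sauer's lemma, the largest number $\Pi_W$ of labellings that $\mathcal H_W$ induces on $2^n$ points satisfies
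$$\log_2\Pi_W\le CnW^4. \tag{1}$$

Let $(x,\ell)$ have distribution $\mathcal D$ on $[-1,1]^n\times\{0,1\}$, and let $\zeta\sim\nu$ be independent of it. The accuracy of $h$ at noise radius $r\ge0$ is
$$A_r(h)=\mathbb P\big(h(x+r\zeta)=\ell\big).$$
We call $\mathcal D$ *separated* if points with different labels are almost surely at distance at least $1$. This exceeds the separation in Theorem 1 of [4]. We call $\mathcal D$ *admissible* for a class $\mathcal H$ if it is separated and some $f\in\mathcal H$ has $A_0(f)=1$. For a set of radii $I$, define
$$\beta(\mathcal H,I)=\inf_{\mathcal D\text{ admissible}}\ \sup_{h\in\mathcal H,\ \rho\in I}\big(A_0(h)+A_\rho(h)\big).$$

The supremum lies in $[1,2]$. At small radii it equals $2$ for the distributions of [4], and it is at least $3/2$ when a half-space is perfectly accurate. A value of $1$ would mean that noisy accuracy can never exceed clean error.

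## 3 Main results

**Theorem 1 (The boundary of inevitable typical instability).** *Let $W=2^{n/5}$ and $0<r\le1/n$. Let $\mathcal H=\mathcal{NN}_{\mathbf N,L}$ be a ReLU or logistic architecture with $L\ge2$, $N_1\ge2n$, and at most $W$ parameters. The following hold as $n\to\infty$, uniformly in $\mathcal H$ and $r$.*

*(i) $\beta(\mathcal H,\{r\})=1+o(1)$.*

*(ii) If $L\ge3$ and $N_1,N_2\ge n^5$, then*
$$\beta(\mathcal H,\{r\})=1+\left(\frac{\pi^{3/2}}{4G}+o(1)\right)\frac1{\sqrt n},\qquad \frac{\pi^{3/2}}{4G}\approx1.52.$$

*(iii) For each fixed $\Lambda\ge2$,*
$$\beta(\mathcal H,[r/\Lambda,r])=\frac43+o(1).$$

*The distributions giving the upper bounds do so simultaneously for all $h\in\mathcal H_W$. For each of them, a network with $O(n2^n)$ parameters is correct throughout the ball of radius $1/4$ about every data point. The lower bounds need no assumption on the architecture, the size of $r$, or separation.*

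Theorem 1 constrains networks of every accuracy, at radii fixed in advance. For networks with no error at all, instability can be forced at all small radii together.

**Theorem 2 (Inevitability at every scale).** *Let $W>n\ge2$ and $p\in(0,1)$. There is a separated distribution with $\mathbb P(\ell=1)=p$ such that:*

*(i) two-layer networks with $2n$ ReLU neurons, or with $4n$ logistic neurons, attain $A_0=1$;*

*(ii) for every $h\in\mathcal H_W$ with $A_0(h)=1$ and Lebesgue-almost every $b\in\mathbb B_n(1/4,0)$,*
$$\mathbb P\big(h(x+b)\ne h(x)\mid \ell=1\big)\ge1-CnW^4\,2^{-n}.$$

### 3.1 Interpretation of results

Take a distribution from statement (i) or (ii) of Theorem 1, so that $A_0+A_r\le1+\kappa$ on $\mathcal H_W$ with $\kappa=o(1)$. If $A_0(h)\ge1-\eta$, then
$$\mathbb P\big(h(x+r\zeta)=h(x)\big)\le 1-A_0(h)+A_r(h)\le2\eta+\kappa=:\varepsilon.$$
By Markov's inequality, at all but a fraction $\sqrt\varepsilon$ of the data, all but a fraction $\sqrt\varepsilon$ of the perturbations change the output. Likewise, with probability at least $1-\sqrt\varepsilon$, a single random perturbation changes the output on all but a fraction $\sqrt\varepsilon$ of the data. Thus "some accurate network, on half of the data" in [4] becomes "every accurate network, on almost all of the data", for the same layer widths.

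The mechanism is geometric. In high dimension, a perturbation of radius $r$ adds almost exactly $r^2$ to the squared distance from a nearby centre. Shells with squared radii $r^2,2r^2,3r^2,\dots$ and alternating labels are therefore carried onto one another with their labels exchanged. We place one point of such a configuration near each vertex in $V$. This separates the classes, but a small network cannot remember which point was placed where.

After about $\sqrt n$ steps the shells merge. Statement (ii) says that no other construction avoids the resulting loss. Statement (iii) shows that fixing the radius is necessary for a value near $1$. Over an interval, every perfectly accurate network can still be made to fail with probability $2/3-o(1)$ at each radius.

The lower bounds concern the sum $A_0+A_r$, and the network attaining them need not be accurate. They are therefore consistent with Theorem 2, which extends the probability $1-2^{-n}$ of [4] to all error-free networks, losing only a factor polynomial in their size.

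### 3.2 Discussion

**Instabilities and regularisation.** The upper bounds hold for all weights. No loss function, regulariser, or amount of training data can avoid them. Additional capacity does, but exponentially many parameters are then both necessary and sufficient.

**Data augmentation and smoothing.** Augmentation is suggested in [4] as a possible remedy. If each point is perturbed with probability $1/2$, accuracy on the augmented task is $(A_0+A_r)/2$. In statement (ii) this is at most $1/2+O(n^{-1/2})$ for every network in $\mathcal H_W$, although the augmented classes remain far apart. A majority vote over perturbations of radius $r$, as in randomised smoothing [12], has accuracy at most $2A_r(h)$. It turns an accurate network into one that is almost always wrong.

**Dark data.** In Theorem 2 the negative class may be arbitrarily rare. Classifying it without error nevertheless forces instability on almost all of the remaining data, which lie at distance at least $1$ from it.

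## 4 Conclusion

Typical instability can be a property of the task, shared by all accurate ReLU and logistic networks of subexponential size. We have found the optimal trade-off at one radius, including the constant in its second-order term, and its limit over an interval of radii. The distributions are designed to be extremal, and we make no claim that natural data resemble them. The rate of convergence in statement (i) for networks with one hidden layer remains open.

## Appendix

### A.1 Auxiliary statements

Associate with $\mathcal D$ the signed measure $\mu_{\mathcal D}(B)=\mathbb E[\bar\ell\,\mathbf 1_{x\in B}]$. Since $\mathbf 1_{h=\ell}=(1+\bar h\bar\ell)/2$,
$$A_0(h)+A_\rho(h)-1=\frac12\int\bar h\,d\big((\delta_0+\nu_\rho)*\mu_{\mathcal D}\big). \tag{2}$$

**Lemma 1.** *Let $f\in\mathcal H=\mathcal{NN}_{\mathbf N,L}$ have $A_0(f)=1$, and put $\kappa=\sup_{h\in\mathcal H,\rho\in I}(A_0(h)+A_\rho(h)-1)\ge0$. For finite signed measures $\lambda$, let $c(\lambda)=\int\bar f\,d(\lambda*\mu_{\mathcal D})$. Then $c(\delta_0)=1$, $|c(\lambda)|\le\|\lambda\|_1$, and*
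$$|c(\lambda+\nu_\rho*\lambda)|\le2\kappa\|\lambda\|_1\qquad(\rho\in I).$$

*Proof.* The first two claims are immediate. Write $f=\mathrm{sign}\,F$. The shift $f(\cdot+b)$ lies in $\mathcal H$. Its complement is the pointwise limit of $\mathrm{sign}(-F(\cdot+b)-\epsilon)\in\mathcal H$ as $\epsilon\downarrow0$. Applying (2) to both, with dominated convergence, gives the last claim for the unit mass at $b$. Integrate against $\lambda(db)$. ∎

A *threshold network* has activation $\mathrm{sign}$ in all layers.

**Lemma 2.** *Let $f_0$ be a threshold network with hidden widths $m_1,\dots,m_j$. Every ReLU or logistic architecture with $L>j$ and $N_i\ge2m_i$ for $i\le j$ contains networks converging pointwise to $f_0$. Under any input distribution, their probability of disagreeing with $f_0$ tends to zero.*

*Proof.* Let $\sigma$ be the logistic function or the ramp $\mathrm{ReLU}(s)-\mathrm{ReLU}(s-1)$. Replace each hidden $\mathrm{sign}(s)$ by $\sigma(t^2s+t)$, and the output by $\mathrm{sign}(s+1/t)$. For a fixed input, induction over the layers shows that each hidden value changes by $O(e^{-t})$ as $t\to\infty$. The output is therefore unchanged for large $t$.

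Surplus neurons receive zero weights. Surplus layers carry the output's argument through $s\mapsto\sigma(s)-1/2$ in the logistic case and $s\mapsto-\mathrm{ReLU}(-s)$ in the ReLU case. Both maps preserve $\mathrm{sign}$. ∎

**Lemma 3.** *Let $(\xi,y)\in[-1/4,1/4]^n\times\{-1,1\}$ be random, and put $\mu(B)=\mathbb E[y\mathbf 1_{\xi\in B}]$. Let $v$ be independent of this pair and uniform on $V$. Suppose a classifier $f$ satisfies $\mathbb P(\bar f(v+\xi)\ne y)\le\eta$. For $n\ge C$ and $W=2^{n/5}$, there is a separated distribution with $A_0(f)=1$ on which*
$$A_0(h)+A_\rho(h)\le1+\tfrac12\|\mu+\nu_\rho*\mu\|_1+2\eta+2^{-n/11}$$
*for all $h\in\mathcal H_W$ and $\rho>0$. This distribution admits the stable network described in Theorem 1.*

*Proof.* Take independent copies $\xi_v$ of $\xi$, one for each $v\in V$, and put $x_v=v+\xi_v$. Let $\mathcal D$ be uniform on the pairs $(x_v,f(x_v))$. These points lie in $[-1,1]^n$, and any two differ by at least $1$ in some coordinate.

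Let $\mathcal D'$ be the law of $(v+\xi,f(v+\xi))$. Replacing its label by $(1+y)/2$ changes each accuracy by at most $\eta$, and makes its signed measure an average of shifts of $\mu$. By (2), the claimed inequality holds for $\mathcal D'$ without the last term.

Now $A_0^{\mathcal D}(h)$ is an average of $2^n$ independent indicators, and its mean is $A_0^{\mathcal D'}(h)$. Symmetrisation, which requires only independence, and the sub-Gaussian maximal inequality over at most $\Pi_W$ patterns give
$$\mathbb E\sup_{h\in\mathcal H_W}\big|A_0^{\mathcal D}(h)-A_0^{\mathcal D'}(h)\big|\le2\sqrt{2^{1-n}\ln(2\Pi_W)}=O(\sqrt n\,2^{-n/10}),$$
by (1). Fix a realisation for which the supremum is at most $2^{-n/11}/2$. The same bound holds for every $A_\rho$, because $A_\rho(h)=\mathbb E_\zeta A_0(h(\cdot+\rho\zeta))$ and $\mathcal H_W$ is closed under shifts.

Finally, on $\mathbb B_n(1/4,x_v)$ each coordinate has the sign of $v_i$ and modulus at least $1/4$. A threshold network can read these signs with $n$ neurons and then use one neuron per vertex to look up the label. The replacement in Lemma 2 converges uniformly on these balls and has $O(n2^n)$ parameters. ∎

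### A.2 Proof of Theorem 1

Let $\zeta^{(1)},\zeta^{(2)},\dots$ be independent with law $\nu$, and put $S_k=\zeta^{(1)}+\dots+\zeta^{(k)}$.

#### Proof of statement (i) of the theorem

The bound $\beta\ge1$ is trivial. Fix $K$, choose $k$ uniformly from $\{1,\dots,K\}$, and set $\xi=rS_k$, $y=(-1)^k$. Then $\|\xi\|\le K/n$, and telescoping gives $\|\mu+\nu_r*\mu\|_1\le2/K$.

The functions $T_k(b)=\frac12\int_b^\infty\varphi_k$, $k=1,\dots,K$, decay at different rates as $b\to\infty$, so they are linearly independent. Hence there are numbers $a_j,b_j$, depending only on $K$, with $\sum_{j=1}^Ka_jT_k(b_j)=(-1)^k$ for all $k\le K$. Put
$$\chi(u)=\sum_{j=1}^Ka_j\,\mathrm{sign}\big(u-3/4-rb_j/\sqrt n\big).$$

Let $x=v+\xi$. For large $n$, the $j$-th neuron in $\chi(x_i)$ fires exactly when $v_i=3/4$ and $\sqrt n(S_k)_i\ge b_j$. For fixed $m$, the first $m$ coordinates of $\sqrt n\zeta$ have density proportional to $(1-\|u\|^2/n)_+^{(n-m)/2}$, so they converge to independent standard normal variables. Given $k$, the variables $\chi(x_1),\dots,\chi(x_m)$ therefore converge jointly to bounded i.i.d. variables with mean $(-1)^k$.

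By the law of large numbers, there is $m=m(K)$ such that the threshold network $f_0(x)=\mathrm{sign}\sum_{i\le m}\chi(x_i)$ has $\mathbb P(\bar f_0(x)\ne y)\le1/(2K)$ for all large $n$. It has $mK\le n$ hidden neurons. Lemmas 2 and 3, with $\eta=1/K$, give $\beta\le1+3/K+o(1)$. Since $K$ is arbitrary, the statement follows.

#### Proof of statement (ii) of the theorem

Parts 1 and 2 construct an approximate inverse of $\delta_0+\nu$ and compute its norm. Parts 3 and 4 derive the two bounds from it.

*Part 1: a local limit theorem.* Put $Y_k=\|S_k\|^2-k$. We claim that
$$\mathbb EY_k^2\le Ck^2/n, \tag{3}$$
and that, as $n\to\infty$,
$$k/\sqrt n\to t>0\quad\Longrightarrow\quad\text{the density of }Y_k\text{ tends to }\varphi_{2t^2}\text{ in }L^1. \tag{4}$$

For $i\ge2$, let $U_i$ be the component of $\zeta^{(i)}$ along $S_{i-1}$. By rotational invariance, $U_i$ is independent of $\zeta^{(1)},\dots,\zeta^{(i-1)}$, with $\mathbb EU_i=0$, $\mathbb EU_i^2=1/(n+2)$ and $\mathbb EU_i^4\le3/n^2$. Also $\mathbb E(1-\|\zeta\|^2)^2\le8/n^2$. Expanding the square,
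$$Y_k=2\sum_{i=2}^k\|S_{i-1}\|U_i-\sum_{i=1}^k\big(1-\|\zeta^{(i)}\|^2\big).$$
The first term has orthogonal summands and second moment at most $2k^2/n$. The second has $L^2$ norm at most $\sqrt8k/n$. This proves (3).

By (3), $\mathbb E(\|S_i\|-\sqrt i)^2\le\mathbb EY_i^2/i\le Ci/n$. Consequently $Y_k$ differs from $2\sum_{i=2}^k\sqrt{i-1}\,U_i$ by $O(k/n)$ in $L^2$. The latter sum has independent terms. Its variance is $2k(k-1)/(n+2)\to2t^2$, and the fourth moments of its terms sum to $O(k^3/n^2)\to0$. Lyapunov's theorem gives $Y_k\Rightarrow N(0,2t^2)$.

To obtain $L^1$ convergence, split $S_k=S'+S''$ into sums of $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ terms, with corresponding variables $Y',Y''$. Then
$$Y_k=Y'+Y''+B\Omega,\qquad B=2\|S'\|\|S''\|/\sqrt n,\qquad\Omega=\sqrt n\cos\angle(S',S'').$$
The variable $\Omega$ is independent of $(Y',Y'',B)$. Its density, proportional to $(1-u^2/n)_+^{(n-3)/2}$, tends to $\varphi_1$ in $L^1$. So the density of $Y_k$ is within $o(1)$ in $L^1$ of $u\mapsto\mathbb E\varphi_{B^2}(u-Y'-Y'')$.

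We already know that $Y'+Y''\Rightarrow N(0,t^2)$ and that $B\to t$ in probability. By Fatou's lemma for convergence in law, the pointwise lower limit of the last density is at least $\varphi_{2t^2}$. Both integrate to one, so (4) follows.

*Part 2: an approximate inverse.* Fix $T\ge2$, let $K=\lceil T\sqrt n\rceil$, and define
$$Q=\sum_{k=0}^{K-1}(-1)^k\nu^k+\tfrac12(-1)^K\nu^K,\qquad R=\tfrac12(-1)^K(\nu^K-\nu^{K+1}).$$
A rotation-invariant signed measure has the same norm as its image under $z\mapsto\|z\|^2$. Thus (4) gives
$$2\|R\|_1\to\|\varphi_{2T^2}-\varphi_{2T^2}(\cdot-1)\|_1\le2\varphi_{2T^2}(0)<1/T.$$
Telescoping, we obtain for large $n$
$$(\delta_0+\nu)*Q=\delta_0-R,\qquad\|R\|_1\le1/T. \tag{5}$$

Let $\theta_t(u)=\sum_{j\in\mathbb Z}(-1)^j\varphi_{2t^2}(u-j)$. We next show that
$$\frac{\|Q\|_1}{\sqrt n}\to c_T:=\int_0^T\!\!\int_0^1|\theta_t(u)|\,du\,dt. \tag{6}$$
Write $p_k$ for the density of $\|S_k\|^2$. Up to an error of at most $2$, $\|Q\|_1$ equals $\|\sum_{k=1}^K(-1)^kp_k\|_1$. Fix a positive integer $J$, restrict each $p_k$ to $[k-J,k+J)$, and call the resulting alternating sum $\tilde p$. By (3) and Chebyshev's inequality, this changes the norm by at most $CT^2K/J^2$.

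The numbers $a_m=\int_m^{m+1}|\tilde p|$ are at most $2J$ and vanish unless $-J\le m\le K+J$. For each $t\in(0,T)$, (4) gives
$$a_{\lfloor t\sqrt n\rfloor}\to\int_0^1\Big|\sum_{-J<j\le J}(-1)^j\varphi_{2t^2}(u-j)\Big|\,du\le1.$$
Moreover, $\|\tilde p\|_1/\sqrt n=\int_0^Ta_{\lfloor t\sqrt n\rfloor}\,dt+o(1)$. Bounded convergence, first as $n\to\infty$ and then as $J\to\infty$, proves (6).

By the method of images, $\theta_t$ on $[-1/2,1/2]$ is the Dirichlet heat kernel with source at $0$, so it is non-negative there. Also $\theta_t(u+1)=-\theta_t(u)$, and Poisson summation gives
$$\theta_t(u)=2\sum_{j\ge0}e^{-\pi^2(2j+1)^2t^2}\cos\big((2j+1)\pi u\big).$$
Therefore
$$\lim_{T\to\infty}c_T=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\int_0^\infty e^{-\pi^2(2j+1)^2t^2}dt=\frac{2G}{\pi^{3/2}}, \tag{7}$$
where absolute convergence justifies termwise integration.

*Part 3: the lower bound.* Take any distribution on which some $f\in\mathcal H$ has $A_0(f)=1$. Apply Lemma 1 with $\lambda$ the image of $Q$ under $z\mapsto rz$. By (5),
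$$1-1/T\le2\kappa\|Q\|_1.$$
Letting $n\to\infty$ and then $T\to\infty$, (6) and (7) give $\liminf\sqrt n(\beta-1)\ge\pi^{3/2}/(4G)$.

*Part 4: the upper bound.* Implied constants in this part may depend on $T$. The measure $\tilde Q=\nu*Q$ has a radial density supported in $\mathbb B_n(K+1,0)$. By (5),
$$\|\tilde Q\|_1\ge\|Q\|_1-2,\qquad\|\tilde Q+\nu*\tilde Q\|_1\le1+1/T.$$
Let $s(\|z\|)=1$ where $\tilde Q(z)\ge0$, and $s(\|z\|)=-1$ elsewhere. Draw $z$ with density $|\tilde Q|/\|\tilde Q\|_1$, and set $\xi=rz$, $y=s(\|z\|)$. Then $\|\xi\|\le1/4$ for large $n$, and
$$\|\mu+\nu_r*\mu\|_1\le\frac{1+1/T}{\|Q\|_1-2}. \tag{8}$$
It remains to compute $y$ from $x=v+\xi$ with error probability $o(n^{-1/2})$.

First we show that $y$ is insensitive to small relative errors in $\|z\|$. For $a\ge0$ we have $\|\nu-\nu_{e^a}\|_1\le2na$, hence $\|\nu^k-\nu_{e^a}^k\|_1\le2nak$. So $\tilde Q_a(z)=e^{-na}\tilde Q(e^{-a}z)$ satisfies $\|\tilde Q-\tilde Q_a\|_1\le2na(K+1)^2$. Wherever $s(e^{-a}\|z\|)\ne s(\|z\|)$, we have $|\tilde Q|\le|\tilde Q-\tilde Q_a|$. It follows that
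$$\mathbb P\big(s(e^{-a}\|z\|)\ne y\big)=O(n^{3/2}a). \tag{9}$$
Also $\mathbb P(\|z\|<1/2)=O(2^{-n})$, since the density of each $\nu^k$, $k\ge1$, is bounded by the maximum density of $\nu$.

Put $\tau=n^{-3}$. Let $g(u)$ be the largest element of $\{0\}\cup\{n^{-5}e^{j\tau}:j=0,1,\dots\}$ not exceeding $u^2$, and let $q=(\sum_ig(z_i))^{1/2}$. Since $e^{-\tau}u^2-n^{-5}\le g(u)\le u^2$, for large $n$ we have
$$e^{-\tau}\|z\|\le q\le\|z\|\qquad\text{whenever }\|z\|\ge1/2.$$
Because $|z_i|=\big||x_i|-3/4\big|/r\le K+1$, the quantity $g(z_i)$ is a step function of $x_i$ with $O(n^3\log n)$ jumps. Thus $q^2$ is almost surely an affine function of the outputs of $O(n^4\log n)$ first-layer threshold neurons.

Choose $u$ uniformly from $[0,1]$, and round $q$ down to an element $q_u$ of $\{e^{\tau(j+u)}:j\in\mathbb Z\}$. For fixed $z$ with $\|z\|\ge1/2$, the variable $\ln(\|z\|/q_u)$ is uniform on a subinterval of $[0,2\tau]$ of length $\tau$. By (9),
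$$\mathbb P\big(\|z\|\ge1/2,\ s(q_u)\ne y\big)\le\frac1\tau\int_0^{2\tau}O(n^{3/2}a)\,da=O(n^{-3/2}).$$
Fix a value of $u$ satisfying this bound. On the range $1/4\le q\le K+1$, $s(q_u)$ is a right-continuous step function of $q^2$ with $O(n^3\log n)$ jumps. A second threshold layer of that width computes it.

Lemma 2 now supplies $f\in\mathcal H$ with $\eta=O(n^{-3/2})$. Lemma 3, (6) and (8) give
$$\limsup_{n\to\infty}\sqrt n(\beta-1)\le\frac{1+1/T}{2c_T}.$$
Letting $T\to\infty$ and using (7) completes the proof of (ii).

#### Proof of statement (iii) of the theorem

*Part 1: the lower bound.* The density of $\nu^2$ at $z$ is proportional to the volume of $\mathbb B_n(1,0)\cap\mathbb B_n(1,z)$, which is non-increasing in $\|z\|$. Hence $\nu^2=\int\nu_\rho\,\alpha(d\rho)$ for a probability measure $\alpha$ on $(0,2]$. By (3),
$$\alpha((0,1))\le\mathbb P(\|S_2\|\le1)=O(1/n).$$
Let $a=r/2$, so that $[a,2a]\subset[r/\Lambda,r]$. Lemma 1 gives
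$$1+c(\nu_a)\le2\kappa,\qquad1+c(\nu_a*\nu_a)\le2\kappa+O(1/n),\qquad-c(\nu_a)-c(\nu_a*\nu_a)\le2\kappa.$$
The first inequality uses $\lambda=\delta_0$. The second averages the same inequality over the radii $a\rho$ with $\rho\sim\alpha$. The third uses $\lambda=\nu_a$. Adding them yields $\kappa\ge1/3-O(1/n)$.

*Part 2: the upper bound.* Fix $\gamma\in(0,1)$ and put
$$\omega=\frac{\gamma r}{\Lambda\sqrt n},\qquad m=\lceil\Lambda\gamma^{-3}\rceil,\qquad b=\frac{r\sqrt n}{\gamma^2}.$$
Let $w$ be the uniform density on the box $[0,m\omega]\times[0,b]^{n-1}$, which lies in $[-1/4,1/4]^n$ for large $n$. Let $\chi$ be the indicator of $[0,\gamma\omega)+\omega\mathbb Z$. With probability $2/3$, set $y=1$ and draw $\xi$ from the density $w(\xi)\chi(\xi_1)/\gamma$. Otherwise set $y=-1$ and draw $\xi$ from $w$. Then
$$\mu(\xi)=w(\xi)\phi(\xi_1),\qquad\phi=\frac{2\chi}{3\gamma}-\frac13,\qquad\|\mu+w/3\|_1=\frac23.$$

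For $\rho\in[r/\Lambda,r]$,
$$\|\nu_\rho*\mu-w/3\|_1\le\sup|\phi|\cdot\mathbb E\|w(\cdot-\rho\zeta)-w\|_1+\sup_u\big|\mathbb E\phi(u-\rho\zeta_1)-1/3\big|.$$
Since $|\phi|\le1/\gamma$ and $\mathbb E|\zeta_i|\le n^{-1/2}$, the first term is at most
$$\frac2\gamma\Big(\frac r{m\omega\sqrt n}+\frac{r\sqrt n}b\Big)\le4\gamma.$$
The function $\phi-1/3$ has a primitive bounded by $\omega$. The density of $\rho\zeta_1$ is unimodal with maximum at most $\sqrt n/\rho$. Integration by parts therefore bounds the second term by $2\omega\sqrt n/\rho\le2\gamma$. Thus $\|\mu+\nu_\rho*\mu\|_1\le2/3+6\gamma$ throughout the interval.

The classifier $\chi(\xi_1)$ errs with probability $\gamma/3$. It is a step function of $x_1=v_1+\xi_1$ with at most $4m$ jumps, and $4m\le n$ for large $n$. Lemmas 2 and 3, with $\eta=\gamma/2$, give $\beta\le4/3+4\gamma+o(1)$. Since $\gamma$ is arbitrary, Theorem 1 is proved. ∎

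### A.3 Proof of Theorem 2

Let $\mathcal S$ consist of the sets $\{v\in V:h(v)=1\}$ with $h\in\mathcal H_W$, and put $k_0=2\log_2\Pi_W+6$. Form $V_1\subset V$ by including each vertex independently with probability $1/2$. A fixed set of size $k\ge6$ has at most one point outside $V_1$ with probability $(k+1)2^{-k}\le2^{-k/2}$. By the union bound, with probability at least $7/8$,
$$S\in\mathcal S,\quad|S\setminus V_1|\le1\quad\Longrightarrow\quad|S|<k_0. \tag{10}$$
Also $2^{n-1}\le|V_1|<2^n$ with probability at least $1/2-1/16$. Fix $V_1$ with both properties.

Let $\mathcal C=[-3/4,3/4]^n$. Spread the positive class, of mass $p$, uniformly over $V_1$. Spread the negative class uniformly over $\bigcup_{v\in V\setminus V_1}\mathbb B_n(1/4,v)\setminus\mathcal C$. The resulting distribution is separated.

*Statement (i).* The indicator of $\mathcal C$ is perfectly accurate. As in [4], it is the network
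$$\mathrm{sign}\Big(-\sum_i\big[\mathrm{ReLU}(x_i-3/4)+\mathrm{ReLU}(-x_i-3/4)\big]\Big).$$
For logistic $\sigma$, let $\psi(u)=\sigma(u-4)-\sigma(u-8)+\sigma(-u-4)-\sigma(-u-8)$. This function is even and analytic, vanishes at infinity, and has $\psi(6)>\psi(0)>0$. Its maximum is therefore attained on a finite set containing some pair $\pm u_0\ne0$. The network $\mathrm{sign}\big(\sum_i\psi(4u_0x_i/3)-n\psi(u_0)\big)$ equals $1$ exactly on a finite set containing $V$, so it too has $A_0=1$.

*Statement (ii).* Let $h\in\mathcal H_W$ have $A_0(h)=1$. For almost every $b\in\mathbb B_n(1/4,0)$, all coordinates of $b$ are non-zero, and $h(v+b)=0$ for every $v\in V\setminus V_1$ with $v+b\notin\mathcal C$. Exactly one vertex has $v+b\in\mathcal C$, namely the one whose signs are opposite to those of $b$.

Hence $S=\{v\in V:h(v+b)=1\}$ has at most one point outside $V_1$. It belongs to $\mathcal S$ because $\mathcal H_W$ is closed under shifts, so $|S|<k_0$ by (10). Since $h=1$ on $V_1$, the fraction of positive points at which the output is unchanged is at most $k_0/2^{n-1}$. By (1), this is at most $CnW^42^{-n}$. ∎
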